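# A Logarithmic Limit for Selective Classifier Ensembles under Gaussian Logit Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong way to build a classifier that may abstain is to average the probabilities of $M$ models and use the largest averaged probability as confidence. Existing theory gives conditions under which this ensemble beats one member. We bound how good it can become. Suppose that the conditional Bayes error has a bounded density. Suppose also that on a constant fraction of inputs all members are sufficiently confident in one of $K$ classes, with jointly Gaussian logit margins of common variance $\nu^2$ and size at most about $L$. For $M(K-1)\le e^{\nu^2/8}$, we prove that the area under the risk-coverage curve (AURC) exceeds the optimum by $\Omega\big(\nu^2/(L^2\ln (MK))\big)$. This holds for all correlations between members, all weights, and every recalibration of the confidence. A logistic example with independent, overconfident members attains the bound. In that example the excess classification error of the same ensemble, and the excess AURC of logit averaging, are both $O(\nu^2/(L^2M))$. In the limit of strong overconfidence and large noise, $M$ probability-averaged members are worth $(12/\pi^2+o(1))\ln M$ logit-averaged members, at every coverage below one.

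## 1 Introduction

A selective classifier reduces its error rate by declining some inputs. Its quality depends on how well its confidence score orders inputs from easy to hard. The Softmax Response (SR) ensemble obtains this score by averaging the predictive distributions of several models and taking the largest entry (Lakshminarayanan et al., 2017).

The paper *Selective Classifier Ensemble*, cited below as SCE, reports that this simple rule is the state of the art. It also proves, under three assumptions, that the ensemble has a lower selective risk than a member at small coverage. The proof separates *ambiguous* samples from *definite* samples, on which the members are taken to agree exactly. SCE asks what happens without this idealization, and observes that additional members bring quickly diminishing returns. Its theorem does not say how close a large ensemble comes to the optimum.

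We show that the answer can be governed by the samples that the idealization sets aside. Members that report $1-10^{-4}$ and $1-10^{-8}$ agree by the experimental criterion of SCE. Yet such samples must still be ordered, and the averaged probability orders them almost entirely by the least confident member. The minimum of $M$ standard Gaussian variables has variance of order at least $1/\ln M$, whereas the mean of $M$ independent ones has variance $1/M$. Our contributions are the following.

- **A lower bound.** Assume Gaussian margins of equal variance on nearly definite samples, and a bounded density for the conditional Bayes error. We prove a lower bound on the excess AURC that decays only as $1/\ln M$, up to an ensemble size exponential in the noise variance (Theorem 2). It allows arbitrary correlations and biases, so it also applies to members designed to be diverse.
- **An exponential separation.** A logistic example shows that the bound is tight. There, matching $m$ logit-averaged members takes $e^{\Omega(\min\{m,\nu^2\})}$ probability-averaged members (Theorem 3). We find the exact exchange rate in the overconfident limit, and the ensemble size at which the lower bound stops holding (Theorem 4).
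- **A complete failure.** In a second example, the SR ensemble is asymptotically no better than random abstention, while averaging the logits of $\omega(\ln M)$ of its members gives vanishing selective risk (Theorem 5).

## 2 Problem Formulation of Selective Classification

Let $(X,Y)$ be an input and a label in $\{1,\dots,K\}$. A selective classifier consists of a classifier $f$ and a confidence score $\kappa$ (Geifman & El-Yaniv, 2017). Inputs are accepted in decreasing order of $\kappa$, with ties broken by an independent uniform variable $\zeta$. The *rank* of an input is

$$r=\Pr(\kappa'>\kappa\mid\kappa)+\zeta\Pr(\kappa'=\kappa\mid \kappa),$$

where $\kappa'$ is an independent copy of $\kappa$. The rank is uniform on $[0,1]$. The selective risk at coverage $\phi\in(0,1]$ and the AURC are

$$R(\phi)=\Pr(f(X)\ne Y\mid r\le\phi),\qquad \mathrm{AURC}=\int_0^1R(\phi)\,d\phi .$$

Let $U$ be a function of $X$ that carries all its information about the label, so that $Y$ and $X$ are independent given $U$. The rest of $X$ consists of nuisance features, to which trained models may still respond. The *conditional Bayes error* is $\eta=1-\max_k\Pr(Y=k\mid U)$, and $Q$ denotes its quantile function.

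The optimal selective classifier predicts the Bayes label and accepts small values of $\eta$ first (Franc et al., 2023). Its risk, and the excess AURC of any other selective classifier, are

$$R^*(\phi)=\frac1\phi\int_0^\phi Q(v)\,dv,\qquad \mathrm{Gap}=\int_0^1\big(R(\phi)-R^*(\phi)\big)\,d\phi .$$

The members are fixed throughout, and all randomness comes from the test sample and the tie-breaker. The letters $c$ and $C$ denote positive absolute constants.

## 3 Related Work

### 3.1 Ensembles in Selective Classification

SCE and Ding, Cao & Luo (2023) are the closest works. Both prove that, under suitable assumptions, the ensemble improves on a member over a range of coverage. Neither bounds its distance from $R^*$. The SR ensemble also ranks first in the benchmark of Pugnana et al. (2024), although several other methods are statistically indistinguishable from it.

### 3.2 Ensemble Size and Aggregation Rules

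For ordinary classification, Tumer & Ghosh (1996) obtain an added error of order $1/M$ under unbiased, uncorrelated noise. Lopes (2013) studies the convergence of voting, and Mattei & Garreau (2023) study monotonicity in $M$. Razafindralambo et al. (2026) show that normalized power means of order in $[0,1]$, which include logit and probability averaging, do at least as well as the average member in log-likelihood. Burenko & Vetrov (2026) observe better accuracy from logit averaging in heterogeneous ensembles. We know of no earlier logarithmic lower bound on excess AURC, or exponential separation between the two rules in selective classification.

### 3.3 Gaussian Maxima

Our tools come from the study of Gaussian maxima. Their anti-concentration was studied by Nazarov (2003), Chernozhukov et al. (2015), and Ding, Eldan & Zhai (2015). Proposition 1 is an inequality of that kind for averaged softmax outputs, obtained by the standard method of Gaussian integration by parts. Our upper bound uses the hypercontractive argument of Talagrand (1994), as presented by Chatterjee (2014). The threshold in Theorem 4 is the freezing point of the random energy model (Derrida, 1981), whose limit laws were found by Bovier et al. (2002).

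## 4 Method

Member $i$ outputs logits $z_i(X)\in\mathbb R^K$ and probabilities $\pi_i=\mathrm{softmax}(z_i)$. The *SR ensemble* uses

$$\pi_{\rm ens}=\sum_{i=1}^Mw_i\pi_i,\qquad f=\arg\max_k\pi^k_{\rm ens},\qquad \mathrm C_{\rm ens}=\max_k\pi_{\rm ens}^k .$$

The *standard* SR ensemble has $w_i=1/M$ and $\kappa=\mathrm C_{\rm ens}$. A *generalized* SR ensemble may use any nonnegative weights with sum one, even weights that depend on $U$. Its score may be any measurable function of $\mathrm C_{\rm ens}$, monotone or not.

For comparison, the *logit ensemble* of $m$ members takes its prediction and its maximum-probability confidence from $\mathrm{softmax}\big(\frac1m\sum_{i\le m}z_i\big)$. The subscripts "ens", "logit" and "ind" refer to the two ensembles and to an individual member.

## 5 Theoretical Analysis of the SR Ensemble

We state the assumptions in Section 5.1 and the lower bound in Section 5.2. All proofs are in Appendix A.

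### 5.1 Assumptions

**Assumption 1.** The conditional Bayes error $\eta$ has a density bounded by $B$.

This says that inputs vary in difficulty. If $\eta$ were constant, the order of acceptance would not matter.

**Assumption 2.** There are an event $N$ determined by $U$, with $\Pr(N)=h>0$, and a class $y=y(U)$ such that the variables $u_i=1-\pi_i^y$ satisfy, on $N$,

$$\mathbb E\big[\max_iu_i\mid U\big]\le\varepsilon,\qquad \mathbb E\big[\ln(1/u_i)\mid U\big]\le L\quad\text{for every }i .$$

We call the samples in $N$ *nearly definite*. On them all members give one class a probability close to one, but they need not agree exactly. The number $L$ measures the size of their logits.

**Assumption 3.** On $N$ and conditionally on $U$, the $n=M(K-1)\ge2$ margins $z_i^y-z_i^k$, $k\ne y$, are jointly Gaussian with a common variance $\nu(U)^2\ge\nu^2>0$.

The means and correlations are arbitrary and may depend on $U$. Singular covariance matrices are allowed. No relation between the mean margins and $\eta$ is required, and nothing is assumed about the members outside $N$. We write

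$$\alpha=\frac{\sqrt{2\ln n}}{\nu}.$$

### 5.2 Analysis Results

The idea is to count the levels of difficulty that the confidence can distinguish. On nearly definite samples, the confidence is essentially $1-e^F$, where

$$F=\ln\sum_iw_iu_i .$$

Given $U$, the variable $F$ is spread over a width of order at least $1/\alpha$, while its whole range has length of order $L$. It can therefore distinguish only about $\alpha L$ levels. Ranks are then wrong by about $1/(\alpha L)$, and the AURC pays the square of this error. The first step is made precise as follows.

**Proposition 1.** *Under Assumptions 2 and 3, there is a random variable $\omega\in[0,1]$, determined by $X$, such that on $N$, for every Borel set $I\subset\mathbb R$ of Lebesgue measure $|I|$,*

$$\mathbb E[\omega\mid U]\ge1-\alpha-3\varepsilon,\qquad \mathbb E\big[\omega\,\mathbb I\{F\in I\}\mid U\big]\le(\alpha+3\varepsilon)|I| .$$

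**Theorem 2.** *Suppose Assumptions 1–3 hold and $\gamma:=\alpha+5\varepsilon<1$. Then every generalized SR ensemble satisfies*

$$\mathrm{Gap}_{\rm ens}\ \ge\ \frac{h^3(1-\gamma)^5}{768\,B\,\gamma^2L^2}. \tag{1}$$

*In particular, if $M(K-1)\le e^{\nu^2/8}$ and $\varepsilon\le\alpha/10$, then*

$$\mathrm{Gap}_{\rm ens}\ \ge\ \frac{c\,h^3}{B}\cdot\frac{\nu^2}{L^2\ln\big(M(K-1)\big)}. \tag{2}$$

## 6 Examples

**The logistic example.** Let $s(x)=1/(1+e^{-x})$ and use the labels $\pm1$. The input is $X=(U,\xi_1,\dots,\xi_M)$. The variable $U$ has distribution function $s$. The vector $\xi$ is centered Gaussian and independent of $U$, with $\operatorname{Var}\xi_i=\nu^2$. Set

$$\Pr(Y=1\mid X)=s(U),\qquad \pi_i^{+1}=s(TU-\xi_i).$$

Each member is a linear classifier. It overstates the true log-odds by the factor $T$ and responds to one nuisance feature. We call the members *independent* when the $\xi_i$ are independent.

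### 6.1 Verification of the Assumptions

Here $\eta=s(-|U|)$ is uniform on $[0,\frac12]$, so $B=2$ and $R^*(\phi)=\phi/4$. Take $N=\{1\le|U|\le2\}$ and $y=\operatorname{sign}U$. Then $h>1/4$ and Assumption 3 holds.

For any mean margin $\ell>0$, splitting on the event $\{\max_i\xi_i>\ell/2\}$ gives

$$\mathbb E\max_is(\xi_i-\ell)\le Me^{-\ell^2/(8\nu^2)}+e^{-\ell/2}. \tag{3}$$

Suppose that

$$2\le M\le e^{\nu^2/8},\qquad T\ge8\nu\sqrt{\ln(M\nu)} . \tag{4}$$

Then $\nu>2$, $T\ge8\nu$ and $\alpha\ge1/\nu$. For $\ell\ge T$, the right side of (3) is at most $M^{-7}\nu^{-8}+e^{-4\nu}\le1/(64\nu)$. Also $\mathbb E[\ln(1/u_i)\mid U]\le\ln2+2T+\nu\le3T$ on $N$. Thus Assumption 2 holds with $\varepsilon\le\alpha/10$ and $L=3T$.

With independent members, the example can also be made to satisfy the three assumptions of SCE by an arbitrarily small perturbation (Appendix B).

### 6.2 Evaluation of the Ensembles

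**Theorem 3.** *The following hold in the logistic example.*

*(a) Under (4), for every correlation matrix of $\xi$ and every generalized SR ensemble,*
$$\mathrm{Gap}_{\rm ens}\ge \frac{c\,\nu^2}{T^2\ln M}.$$

*(b) For independent members, $M\ge2$ and $T\ge2\nu$, the standard SR ensemble and the logit ensemble of $m$ members satisfy, at every coverage,*
$$R_{\rm ens}(\phi)-R^*(\phi)\le\frac{\phi\,\nu^2}{T^2\ln M},\qquad R_{\rm logit}(\phi)-R^*(\phi)\le\frac{\phi\,\nu^2}{2T^2m}.$$

*(c) For independent members and $\nu\ge1$, the standard SR ensemble satisfies*
$$R_{\rm ens}(1)-R^*(1)\le \frac{C\nu^2}{T^2M}.$$

*Consequently, let $\nu\ge1$ and $T\ge8\nu^2$. A generalized SR ensemble of $M\ge2$ arbitrarily correlated members can match the AURC of the logit ensemble of $m$ independent members only if $M\ge\exp(c\min\{m,\nu^2\})$.*

Parts (a) and (b) show that (2) has the right dependence on $M$, $\nu$ and $L$. Part (c) shows that accuracy does not reveal the problem: the excess classification error has the usual $1/M$ bound.

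We next give exact constants. Define the *effective size*

$$m_{\rm eff}(M,\nu)=\frac{\nu^2}{\operatorname{Var}\big(\ln\sum_{i=1}^Me^{\xi_i}\big)},\qquad \xi_1,\dots,\xi_M\ \text{independent }\mathcal N(0,\nu^2).$$

**Theorem 4.** *Consider the standard SR ensemble of independent members in the logistic example. For fixed $M$, $\nu$ and $\phi\in(0,1)$,*

$$\lim_{T\to\infty}T^2\big(R_{\rm ens}(\phi)-R^*(\phi)\big)=\frac\phi4\Big(1-\frac\phi2\Big)^2\frac{\nu^2}{m_{\rm eff}},\qquad \lim_{T\to\infty}T^2\,\mathrm{Gap}_{\rm ens}=\frac{11}{192}\,\frac{\nu^2}{m_{\rm eff}}. \tag{5}$$

*The logit ensemble of $m$ members satisfies (5) with $m$ in place of $m_{\rm eff}$. If $M\to\infty$ and $\alpha=\sqrt{2\ln M}/\nu\to\alpha_0<\infty$, then*

$$m_{\rm eff}\sim\frac{12}{\pi^2}\cdot\frac{\ln M}{1-\alpha_0^2}\quad\text{if }\alpha_0<1,\qquad\qquad \frac{\nu^2}{m_{\rm eff}}\to0\quad\text{if }\alpha_0\ge1 . \tag{6}$$

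An individual member has $m_{\rm eff}=1$, so in this limit the ensemble divides the member's excess risk by $m_{\rm eff}$.

The second case of (6) shows that the threshold $\alpha=1$ in Theorem 2 is sharp. As $T\to\infty$, we may take $\varepsilon\to0$ and $L=3T$. For fixed $\alpha<1$, (1) keeps $\lim_T T^2\,\mathrm{Gap}_{\rm ens}$ bounded away from zero as $M$ grows. For fixed $\alpha\ge1$, this limit tends to zero.

The loss is already visible for small ensembles. Since $0\le\ln\sum_ie^{\xi_i}-\max_i\xi_i\le\ln M$, the effective size tends, as $\nu\to\infty$, to the inverse variance of the maximum of $M$ independent standard normals. The tables of Teichroew (1956) give these values.

| Members $M$ | 2 | 5 | 10 | 20 |
|---|---|---|---|---|
| $\lim_{\nu\to\infty}m_{\rm eff}$ | 1.47 | 2.23 | 2.90 | 3.63 |

In the logistic example both ensembles have small excess risk. A second example shows that the same mechanism can remove the whole benefit of abstention.

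**Theorem 5.** *Fix $p\in(0,1)$, and let $m=m(M)\le M$ satisfy $m/\ln M\to\infty$. For each $M$ there is a binary task with Bayes error $p/2$, and $M$ members with independent, identically distributed Gaussian logit noise, such that the following holds. For every fixed $\phi\in(0,1-p]$, as $M\to\infty$,*

$$R_{\rm ens}(\phi)\to\frac p2,\qquad R_{\rm logit}(\phi)\to0 .$$

*Here the standard SR ensemble uses all $M$ members and the logit ensemble uses only $m$ of them.*

## 7 Discussion

Within its assumptions, Theorem 2 excludes three natural ways of escaping the logarithmic rate: changing the correlations between members, reweighting them, and recalibrating the top probability after averaging. It leaves room for changes made before averaging. Dividing each member's logits by a large temperature lowers $\nu$ until $\alpha>1$, where the theorem no longer applies. Averaging the logits restores the rate $1/M$ in the logistic example.

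The results have limits. The lower bound uses Gaussian margins with equal conditional variances, and its constant is not optimized. The examples use strongly overconfident members. We do not claim that logit averaging is better on every task, and we have not measured $\nu$ on trained networks. Unequal variances, and scores that use the whole vector $\pi_{\rm ens}$ when $K\ge3$, are not covered.

## 8 Conclusion

We have proved a lower bound on the excess AURC of probability-averaging ensembles whose margins carry Gaussian noise on nearly definite samples. Until the ensemble is exponentially large in the noise variance, the bound decreases only logarithmically with its size. A logistic example attains the bound, and in that example logit averaging achieves the same AURC with exponentially fewer members.

## References

- Anonymous. Selective classifier ensemble. Manuscript. Cited as SCE.
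- A. Bovier, I. Kurkova, M. Löwe. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.*, 2002.
- I. Burenko, D. Vetrov. Fusion-free multimodal classification with heterogeneous deep ensembles. arXiv:2607.05019, 2026.
- S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields*, 2015.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- J. Ding, R. Eldan, A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.*, 2015.
- Q. Ding, Y. Cao, P. Luo. Top-ambiguity samples matter: understanding why deep ensemble works in selective classification. *NeurIPS*, 2023.
- V. Franc, D. Prusa, V. Voracek. Optimal strategies for reject option classifiers. *JMLR*, 2023.
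- Y. Geifman, R. El-Yaniv. Selective classification for deep neural networks. *NeurIPS*, 2017.
- B. Lakshminarayanan, A. Pritzel, C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*, 2017.
- M. Lopes. Estimating a sharp convergence bound for randomized ensembles. arXiv:1303.0727, 2013.
- P.-A. Mattei, D. Garreau. Are ensembles getting better all the time? arXiv:2311.17885, 2023.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- A. Pugnana, L. Perini, J. Davis, S. Ruggieri. Deep neural network benchmarks for selective classification. arXiv:2401.12708, 2024.
- R. Razafindralambo, R. Sun, F. Precioso, D. Garreau, P.-A. Mattei. Beyond mixtures and products for ensemble aggregation: a likelihood perspective on generalized means. arXiv:2603.04204, 2026.
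- M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 1994.
- D. Teichroew. Tables of expected values of order statistics and products of order statistics for samples of size twenty and less from the normal distribution. *Ann. Math. Statist.*, 1956.
- K. Tumer, J. Ghosh. Analysis of decision boundaries in linearly combined neural classifiers. *Pattern Recognition*, 1996.

## A Proofs

Theorem 2 follows from Proposition 1 and Lemma 6, which converts rank errors into excess AURC. Lemma 7 gives the exact risk in the logistic example and underlies Theorems 3 and 4. Lemma 8 supplies the asymptotics (6). Theorem 5 is a second application of Proposition 1.

### A.1 Proof of Proposition 1

Condition on a value of $U$ in $N$. A larger variance only decreases $\alpha$, so we may assume $\nu(U)=\nu$. Represent the margins as

$$z_i^k-z_i^y=\mu_{ik}+a_{ik}\cdot g\qquad(k\neq y),$$

where $g$ is a standard Gaussian vector and $|a_{ik}|=\nu$. Gradients and Laplacians are taken in $g$. Put

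$$A_i=\sum_{k\ne y}e^{z_i^k-z_i^y},\qquad u_i=\frac{A_i}{1+A_i},\qquad \bar u=\sum_iw_iu_i,\qquad u^*=\max_iu_i,$$

so that $F=\ln\bar u$.

**The gradient.** We have $\nabla F=\sum_{i,k}q_{ik}a_{ik}$, where

$$q_{ik}=\frac{w_i\,e^{z_i^k-z_i^y}}{(1+A_i)^2\,\bar u}\ge0,\qquad \sum_{i,k}q_{ik}=\frac{\sum_iw_iu_i(1-u_i)}{\bar u}\le1 .$$

Hence $\omega:=|\nabla F|^2/\nu^2$ lies in $[0,1]$. It depends only on the margins, the weights and the conditional covariance, so it is determined by $X$. Moreover,

$$g\cdot\nabla F\le\nu S,\qquad S:=\Big(\max_{i,k}\frac{a_{ik}\cdot g}{\nu}\Big)_+ .$$

Let $Z$ be standard normal, and choose $t\ge0$ with $\Pr(Z>t)=1/n$. Then $\mathbb ES\le t+n\,\mathbb E(Z-t)_+=\mathbb E[Z\mid Z>t]$. Jensen's inequality gives $\exp(\lambda\,\mathbb E[Z\mid Z>t])\le ne^{\lambda^2/2}$ for $\lambda>0$. Taking $\lambda=\sqrt{2\ln n}$ shows that $\mathbb ES\le\sqrt{2\ln n}=\alpha\nu$.

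**The Laplacian.** Since $\Delta A_i=\nu^2A_i$ and $|\nabla A_i|\le\nu A_i$,

$$\Delta u_i=\frac{\Delta A_i}{(1+A_i)^2}-\frac{2|\nabla A_i|^2}{(1+A_i)^3}\ge\nu^2u_i(1-u_i)(1-2u_i)\ge\nu^2u_i(1-3u^*).$$

Thus $\Delta F=\Delta\bar u/\bar u-|\nabla F|^2\ge\nu^2(1-3u^*-\omega)$, and

$$\frac{g\cdot\nabla F-\Delta F}{\nu^2}\le\frac S\nu+3u^*-(1-\omega). \tag{7}$$

**Integration by parts.** The first and second derivatives of $F$ are bounded. For a $C^1$ function $H:\mathbb R\to[0,1]$ with bounded derivative, Gaussian integration by parts applied to the vector field $H(F)\nabla F$ gives

$$\mathbb E[H'(F)\,\omega]=\mathbb E\Big[H(F)\,\frac{g\cdot\nabla F-\Delta F}{\nu^2}\Big].$$

With $H\equiv1$, (7) yields $0\le\alpha+3\varepsilon-(1-\mathbb E\omega)$. This is the first claim.

For general $H$, (7) and $\omega\le1$ yield $\mathbb E[H'(F)\omega]\le\alpha+3\varepsilon$. The derivative $H'$ can be any continuous probability density with compact support. Hence

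$$\mathbb E[\psi(F)\,\omega]\le(\alpha+3\varepsilon)\int\psi$$

for all continuous $\psi\ge0$ with compact support. By regularity of Borel measures, the second claim follows. ∎

### A.2 Proof of Theorem 2

Let $r^*$ be the distribution function of $\eta$ evaluated at $\eta$. Under Assumption 1, it is uniform on $[0,1]$ and determined by $U$. Also $\eta=Q(r^*)$ almost surely, and $|Q(v)-Q(v')|\ge|v-v'|/B$.

**Lemma 6.** *Under Assumption 1, every selective classifier satisfies $\mathrm{Gap}\ge\mathbb E(r-r^*)^2/(2B)$.*

*Proof.* Given $X$, every classifier errs with probability at least $\eta$. The events $\{r\le\phi\}$ and $\{r^*\le\phi\}$ have equal probability, so subtracting the constant $Q(\phi)$ from $\eta$ gives

$$\begin{aligned}
\phi\big(R(\phi)-R^*(\phi)\big)&\ge\mathbb E\big[(Q(r^*)-Q(\phi))\,(\mathbb I\{r\le\phi\}-\mathbb I\{r^*\le\phi\})\big]\\
&\ge\frac1B\,\mathbb E\big[|r^*-\phi|\ \mathbb I\{\phi\text{ lies strictly between }r\text{ and }r^*\}\big].
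\end{aligned}$$

The second step holds because the two factors never have opposite signs. Now use $\phi\le1$ and integrate over $\phi$. ∎

*Proof of Theorem 2.* Put $\delta=1-\gamma$ and

$$I=\{t:-2L/\delta\le t<-\ln2\},\qquad E=N\cap\{F\in I\}.$$

On $N$, Markov's inequality gives $\Pr(F\ge-\ln2\mid U)\le2\varepsilon$. Concavity of the logarithm gives $0\le-F\le\sum_iw_i\ln(1/u_i)$, so also $\Pr(F<-2L/\delta\mid U)\le\delta/2$. By Proposition 1,

$$a:=\mathbb E[\omega\,\mathbb I_E]\ge h\big(1-\alpha-3\varepsilon-2\varepsilon-\delta/2\big)=h\delta/2 .$$

On $E$, class $y$ has averaged probability $1-e^F>1/2$, so $\mathrm C_{\rm ens}=1-e^F$. Therefore $r=\rho(F,\zeta)$ on $E$, for a fixed measurable function $\rho$ that does not depend on $U$.

Let $x>0$. Apply Proposition 1 conditionally on $(U,\zeta)$, and then use Fubini's theorem:

$$\mathbb E\big[\omega\,\mathbb I_E\,\mathbb I\{|r-r^*|\le x\}\big]\le\gamma\int_I\Pr\big(|\rho(t,\zeta)-r^*|\le x\big)\,dt\le\beta x,\qquad \beta:=\frac{4\gamma L}\delta .$$

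The last step uses $|I|\le2L/\delta$ and the fact that $r^*$ is uniform and independent of $\zeta$. Since $\omega\le1$, we obtain $\Pr(|r-r^*|>x)\ge a-\beta x$. Thus

$$\mathbb E(r-r^*)^2\ge\int_0^{a/\beta}2x(a-\beta x)\,dx=\frac{a^3}{3\beta^2}\ge\frac{h^3\delta^5}{384\,\gamma^2L^2}.$$

Lemma 6 now gives (1). Under the conditions of (2), we have $\alpha\le1/2$ and $\gamma\le3\alpha/2\le3/4$, which gives (2). ∎

### A.3 Proof of Theorem 3

Part (a) is (2) together with Section 6.1.

For the other parts, fix a confidence threshold $s(z)$ with $z\ge0$. For the standard SR ensemble, let $\theta=\theta(\xi)$ be the unique solution of

$$\frac1M\sum_{i=1}^Ms(\theta-\xi_i)=s(z). \tag{8}$$

Monotonicity and implicit differentiation give

$$\min_i\xi_i\le\theta-z\le\max_i\xi_i,\qquad \frac{\partial\theta}{\partial\xi_i}\ge0,\qquad\sum_i\frac{\partial\theta}{\partial\xi_i}=1 . \tag{9}$$

For the logit ensemble, let $\theta=z+\frac1m\sum_{i\le m}\xi_i$. In both cases, a sample is accepted with prediction $+1$ exactly when $TU>\theta$.

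**Lemma 7.** *Let $V=s(-\theta/T)$. For either ensemble, the coverage is $\phi=2\,\mathbb EV$, and*

$$R(\phi)-R^*(\phi)=\frac{\operatorname{Var}V}{\phi}.$$

*Proof.* For every real $x$,

$$\Pr(U>x)=s(-x),\qquad\Pr(U>x,\ Y=-1)=\int_x^\infty s(-v)s'(v)\,dv=\tfrac12s(-x)^2 .$$

Apply this with $x=\theta/T$, conditionally on $\xi$. The symmetry $(U,\xi,Y)\mapsto(-U,-\xi,-Y)$ shows that predictions of $-1$ contribute the same amounts. Hence $\phi=2\mathbb EV$ and $\phi R(\phi)=\mathbb EV^2=\phi^2/4+\operatorname{Var}V$. ∎

As $z$ runs over $[0,\infty)$, the coverage decreases continuously from $1$ to $0$. Every coverage is therefore attained.

**Part (b).** Write $\xi=\nu g$ and $\sigma=\nu/T\le1/2$, and differentiate in $g$. From $s'\le s$ and (9), we get $\sum_i|\partial_iV|\le\sigma V$.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup. We use the standard identity

$$\operatorname{Var}V=2\int_0^\infty e^{-2t}\sum_i\|P_t\partial_iV\|_2^2\,dt$$

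and the inequality $\|P_t\psi\|_2\le\|\psi\|_{1+e^{-2t}}$ of Nelson (1973). Substituting $q=1+e^{-2t}$ gives

$$\operatorname{Var}V\le\int_1^2\sum_i\|\partial_iV\|_q^2\,dq .$$

For the SR ensemble, $V$ is symmetric in its $M$ arguments. Hence, for $1\le q\le2$,

$$\|\partial_iV\|_q^q=\frac1M\,\mathbb E\sum_j|\partial_jV|^q\le\frac{\sigma^q\,\mathbb EV^q}M\le\frac{\sigma^q\|V\|_2^q}{M}.$$

Since $1-2/q\le(q-2)/2\le0$ on this range,

$$\operatorname{Var}V\le\sigma^2\,\mathbb EV^2\int_1^2M^{1-2/q}\,dq\le\sigma^2\,\mathbb EV^2\,\min\Big\{1,\frac2{\ln M}\Big\}.$$

The first term of the minimum implies $\mathbb EV^2\le2(\mathbb EV)^2=\phi^2/2$. The second then implies $\operatorname{Var}V\le\phi^2\sigma^2/\ln M$.

For the logit ensemble, $|\nabla V|^2\le\sigma^2V^2/m$. The Gaussian Poincaré inequality $\operatorname{Var}V\le\mathbb E|\nabla V|^2$ gives, in the same way, $\operatorname{Var}V\le\phi^2\sigma^2/(2m)$. Lemma 7 completes both bounds.

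**Part (c).** Here $z=0$. Since $s'\le1/4$, we have $\operatorname{Var}V\le\mathbb E\theta^2/(16T^2)$. It remains to prove $\mathbb E\theta^2\le C\nu^2/M$.

For $t>0$, the event $\theta>t$ is the event $\sum_i(2s(t-\xi_i)-1)<0$. The summands are independent and lie in $[-1,1]$. Their mean is $\mu(t)=\Pr(|\xi_1+U|\le t)$.

The variable $\xi_1+U$ has a symmetric log-concave density, so $\mu$ is concave. Its variance is $\nu^2+\pi^2/3\le4.3\nu^2$, so Chebyshev's inequality gives $\mu(3\nu)\ge1/2$. Thus $\mu(t)\ge t/(6\nu)$ for $t\le3\nu$. Hoeffding's inequality and symmetry yield

$$\Pr(|\theta|>t)\le2\exp\Big(-\frac{Mt^2}{72\nu^2}\Big)\qquad(0<t\le3\nu).$$

Integration gives $\mathbb E[\theta^2;\,|\theta|\le3\nu]\le144\nu^2/M$. By (9), $\mathbb E\theta^4\le3M\nu^4$. The Cauchy–Schwarz inequality then gives

$$\mathbb E[\theta^2;\,|\theta|>3\nu]\le\nu^2\sqrt{6M}\,e^{-M/16}\le C\nu^2/M .$$

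**The consequence.** If $M>e^{\nu^2/8}$, there is nothing to prove. Otherwise $\ln(M\nu)\le\nu^2$, so $T\ge8\nu^2$ implies (4). By (a) and (b), matching the logit ensemble requires $c/\ln M\le1/(4m)$. ∎

### A.4 Proof of Theorem 4

**The limits (5).** Fix $\phi<1$, and let $z=z(T)$ be the threshold with coverage $\phi$. By (9),

$$T\,\big|V-s(-z/T)\big|\le\tfrac14\max_i|\xi_i| . \tag{10}$$

Taking expectations shows that $s(-z/T)\to\phi/2<1/2$. Hence $z/T$ has a positive finite limit, and $z\to\infty$.

Equation (8) can be written as $\frac1M\sum_is(\xi_i-\theta)=s(-z)$. Since $s(x)\sim e^x$ as $x\to-\infty$, for each fixed $\xi$ we have

$$\theta-z\to\ln\Big(\frac1M\sum_ie^{\xi_i}\Big).$$

By the mean value theorem and $s'=s(1-s)$,

$$T\big(V-s(-z/T)\big)\to-\frac\phi2\Big(1-\frac\phi2\Big)\ln\Big(\frac1M\sum_ie^{\xi_i}\Big).$$

By (10), this convergence also holds in $L^2$. Lemma 7 gives the first limit in (5). For the logit ensemble the argument is the same, with $\theta-z=\frac1m\sum_{i\le m}\xi_i$, which has variance $\nu^2/m$.

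Theorem 3(b) allows dominated convergence in $\phi$; the case $M=1$ is the logit ensemble with $m=1$. The second limit follows from $\int_0^1\frac\phi4(1-\frac\phi2)^2d\phi=\frac{11}{192}$.

**The asymptotics (6).** These follow at once from the next lemma. It is the variance counterpart of the known limit laws of the random energy model, and we include a proof for completeness.

**Lemma 8.** *Let $\xi_1,\dots,\xi_M$ be independent $\mathcal N(0,\nu^2)$. If $M\to\infty$ and $\alpha=\sqrt{2\ln M}/\nu\to\alpha_0\in[0,\infty)$, then*

$$\alpha^2\operatorname{Var}\Big(\ln\sum_ie^{\xi_i}\Big)\to\frac{\pi^2}6\,(1-\alpha_0^2)_+ .$$

*Proof. Step 1: reduction to a maximum.* Let $G_i$ be independent standard Gumbel variables, independent of $\xi$. Put $W_i=\xi_i+G_i$ and $W=\max_iW_i$. The classical Gumbel-max identity is

$$\Pr(W\le t\mid\xi)=\exp\Big(-e^{-t}\sum_ie^{\xi_i}\Big).$$

It shows that $W-\ln\sum_ie^{\xi_i}$ is standard Gumbel and independent of $\xi$. Hence $\operatorname{Var}W=\operatorname{Var}(\ln\sum_ie^{\xi_i})+\pi^2/6$, and it suffices to prove

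$$\alpha^2\operatorname{Var}W\to\frac{\pi^2}6\max\{1,\alpha_0\}^2. \tag{11}$$

*Step 2: the tail of $W_1$.* Put $b=\sqrt{2\ln M}$ and $\Lambda(t)=-\ln\Pr(W_1>t)$. The variable $W_1$ has a positive, smooth, log-concave density, so $\Lambda$ is smooth, strictly increasing and convex. For $x>0$, let $\lambda_x=\min\{x,1/\alpha_0\}$, with $1/0=\infty$. We claim that

$$\Lambda(\nu bx)/b^2\to J(x):=\lambda_xx-\lambda_x^2/2 . \tag{12}$$

For fixed $0<\lambda<\lambda_x$, Chernoff's bound with parameter $\alpha\lambda$ gives

$$\Pr(W_1>\nu bx)\le\Gamma(1-\alpha\lambda)\,e^{-b^2(\lambda x-\lambda^2/2)}$$

for large $M$. The Gamma factor stays bounded because $\alpha_0\lambda<1$. Letting $\lambda\uparrow\lambda_x$ gives one direction of (12). For the other,

$$\Pr(W_1>\nu bx)\ge\Pr(\xi_1>\nu b\lambda_x)\Pr\big(G_1>\nu b(x-\lambda_x)\big)\ge e^{-b^2(\lambda_x^2/2+o(1))}\cdot\tfrac12e^{-b^2(x-\lambda_x)/\alpha}.$$

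Either $x=\lambda_x$ or $1/\alpha\to\lambda_x$, so the right side is $e^{-b^2(J(x)+o(1))}$. This proves (12).

*Step 3: the quantiles.* The function $J$ is strictly increasing, with $J'(x)=\lambda_x$. Pointwise convergence of convex functions to a differentiable limit implies locally uniform convergence of their derivatives. Thus $\Lambda'(\nu bx)/\alpha\to\lambda_x$ locally uniformly in $x>0$. At the solution of $J(x)=1/2$, we have $\lambda_x=1/\max\{1,\alpha_0\}$. The concave inverse $\Psi=\Lambda^{-1}$ therefore satisfies:

- $\Psi(\ln M)=O(\nu b)$;
- $\alpha\Psi'(\ln M+v)\to\max\{1,\alpha_0\}$, locally uniformly in $v\in\mathbb R$;
- $\alpha\Psi'(v)\le\alpha\Psi'(\tfrac12\ln M)=O(1)$ for all $v\ge\frac12\ln M$.

*Step 4: convergence of the variance.* The variables $\Lambda(W_i)$ are independent standard exponentials. Hence $D=\Lambda(W)-\ln M$ converges in law to a standard Gumbel variable. Its fourth moments are bounded, because $\Pr(D>v)\le e^{-v}$ and $\Pr(D<-v)\le\exp(-e^v)$ for $v\ge0$. By Step 3,

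$$D'=\alpha\big(W-\Psi(\ln M)\big)=\alpha\big(\Psi(\ln M+D)-\Psi(\ln M)\big)$$

converges in law to $\max\{1,\alpha_0\}$ times a standard Gumbel variable.

On the event $\{D\ge-\frac12\ln M\}$, we have $|D'|\le O(1)\,|D|$. The complementary event has probability at most $e^{-\sqrt M}$. On it, $W_1\le W\le\Psi(\ln M)$, so $|D'|\le\alpha(|W_1|+|\Psi(\ln M)|)$. This bound has $L^4$ norm $O(b^2)$, so the event contributes $O(b^4e^{-\sqrt M/2})=o(1)$ to $\mathbb ED'^2$. Thus $D'^2$ is uniformly integrable, and (11) follows. ∎

### A.5 Proof of Theorem 5

Set $\nu=\sqrt m$, so that $\alpha=\sqrt{2\ln M/m}\to0$. Let $d=\alpha^{-1/2}$ and $\ell=2m$. Then $d\to\infty$ and $d\le m^{1/4}$.

The variable $U$ consists of a uniform sign $y$ and an independent flag, which is *hard* with probability $p$ and *easy* otherwise. On easy samples $Y=y$, and on hard samples $Y$ is a fair coin. The input is $(U,\xi)$, where the $\xi_i$ are independent $\mathcal N(0,\nu^2)$ and independent of $(U,Y)$. Member $i$ gives class $y$ the margin $\ell-\xi_i$ on hard samples and $\ell+d-\xi_i$ on easy samples.

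**The logit ensemble.** Its margin is $\ell$ or $\ell+d$, minus a standard normal variable. With probability tending to one, this margin is positive, and it exceeds $\ell+d/2$ exactly when the sample is easy. The corresponding threshold has coverage tending to $1-p$, and the probability of accepting an error tends to zero. Hence $R_{\rm logit}(\phi)\to0$ for $\phi\le1-p$.

**The SR ensemble.** By (3), Assumptions 2 and 3 hold on all samples, with a finite $L$ and $\varepsilon=Me^{-m/2}+e^{-m}$. Note that $\varepsilon d\to0$. Outside an event of conditional probability at most $2\varepsilon$, the ensemble predicts $y$ with confidence $1-e^F$.

Write $F_{\rm hard}(\xi)$ and $F_{\rm easy}(\xi)$ for the two possible values of $F$. Since $\ln s$ is increasing and 1-Lipschitz,

$$F_{\rm hard}-d\le F_{\rm easy}\le F_{\rm hard}.$$

At any confidence threshold $1-e^t$, the acceptance probabilities of easy and hard samples therefore differ by at most

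$$4\varepsilon+\Pr(t\le F_{\rm hard}\le t+d)\le4\varepsilon+(\alpha+3\varepsilon)(d+1)\to0 .$$

The inequality follows from Proposition 1, by splitting the probability into its parts weighted by $\omega$ and by $1-\omega$. At coverage $\phi$, both acceptance probabilities must then tend to $\phi$. The probability of accepting an error tends to $p\phi/2$, and so $R_{\rm ens}(\phi)\to p/2$. ∎

## B Compatibility with the Assumptions of SCE

SCE makes three assumptions:

1. As the confidence threshold tends to one, a member's limiting risk is larger on ambiguous samples than on definite samples.
2. On both kinds of samples, the density of a member's confidence has a positive limit at one.
3. On ambiguous samples, the members' probabilities for each class have a bounded joint density.

Fix the logistic example with $M$ independent members, and let $\delta\in(0,1)$. Condition the example on all logits lying in a bounded interval, chosen so that this event has probability at least $1-\delta/2$. The probabilities now have a bounded joint density, and the confidences are bounded away from one.

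Mix in two further components, each of mass $\delta/4$. In the first, the members give the true label one common probability, uniform on $(\frac12,1)$. In the second, their probabilities are independent and uniform on $(0,1)$, and the label is a fair coin. The three assumptions now hold, with limiting risk $0$ on definite samples and $1/2$ on ambiguous samples.

The joint law of the label and the outputs has moved by at most $\delta$ in total variation. At a fixed threshold, the coverage and the probability of accepting an error each move by at most $\delta$. Hence $R(\phi)$ moves by at most $\min\{1,2\delta/\phi\}$, for both the standard SR ensemble and the logit ensemble. Since $\delta$ is arbitrary, every strict inequality between these two ensembles, in AURC or at a fixed coverage, also occurs under the assumptions of SCE.
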